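# Limits of Implicit Regularization for Mirror Descent with Recursive Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares problems with many observations are often solved by variance reduced stochastic methods. Luo, Huo and Mei proved that mirror descent with the SVRG gradient estimator converges linearly to the minimum mirror interpolant, and suggested that their framework also covers the recursive estimator of SARAH and SPIDER. We determine how far this extension holds. We construct a least squares problem and a fixed mirror map, arbitrarily close to the Euclidean one, on which the recursive method diverges exponentially while the SVRG version converges with the same parameters. A matching convergence result identifies the critical step size up to absolute constants, for every inner loop length and batch size. Consider $n$ observations, condition number $\kappa\ge n$, and a mirror map whose curvature is within $\varepsilon$ of Euclidean. At high accuracy $\xi$, the optimally tuned recursive method needs
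$$\Theta\big((\kappa+\min\{\varepsilon\sqrt n\,\kappa,\ \varepsilon^2\kappa^2\})\log(1/\xi)\big)$$
gradient evaluations in the worst case. The SVRG version needs only $O(\kappa\log(1/\xi))$.

## 1 Introduction

Many estimators in statistics and machine learning are computed by minimizing an average of $n$ losses. Two standard ways to reduce the variance of sampled gradients are the snapshot estimator of SVRG [2] and the recursive estimator of SARAH and SPIDER [3, 4]. In Euclidean geometry, both solve smooth strongly convex problems with $O(n+\kappa)$ gradient evaluations per constant reduction of the error.

When the minimizer is not unique, the algorithm decides which one is returned. In linear regression, mirror descent selects the solution that minimizes its mirror map [5, 6], a property known as implicit regularization. Luo, Huo and Mei [1] established this property, with a linear rate, for mirror descent with the SVRG estimator (VRSMD). They remark without proof that SARAH and SPIDER fit the same framework. This is plausible, since both estimators stay in the row space of the design.

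We show that their step size and complexity guarantees do not carry over. There are two results.

- We find the step size threshold of mirror descent with the recursive estimator. Below it, the method converges linearly to the minimum mirror interpolant. Above it, the method diverges on an explicit least squares problem.
- We find the worst-case complexity after optimizing the step size, inner loop length and batch size. It can exceed that of VRSMD by a factor of order $\sqrt n$, even for a nearly Euclidean mirror map.

For a user of these methods, this means that the two estimators are not interchangeable once a non-quadratic mirror map is chosen.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $H^+$ for the pseudoinverse, and $\psi^*$ for the convex conjugate. For a sequence, $\Delta a_t=a_{t+1}-a_t$. For a random vector, $[Z]=(\mathbb E\|Z\|^2)^{1/2}$. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

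**Organization.** Section 2 gives the problem and the algorithm. Section 3 states the threshold, and Section 4 derives its consequences for complexity. Section 5 describes the example, and Section 6 lists open questions. The appendices contain a comparison with earlier work and all proofs.

## 2 Formulation and Algorithm

### 2.1 Formulation

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$, let $H=X^TX/n$, and put
$$F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta),\qquad f_i(\beta)=\tfrac12(x_i^T\beta-y_i)^2 .$$
For a differentiable, strongly convex mirror map $\psi$, the minimum mirror interpolant is
$$\beta^\psi=\arg\min\{\psi(\beta):F(\beta)=\min F\}.$$

### 2.2 RSMD Algorithm

Replacing the estimator in VRSMD by the recursive one gives the following method.

**Algorithm 1 (recursive stochastic mirror descent, RSMD).** Choose a step size $\eta$, an inner loop length $m$ and a batch size $B$. Start at $\tilde\beta^0=\arg\min\psi$. For $s=1,\dots,S$:

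1. Set $J=m$ (**Option I**), or draw $J$ uniformly from $\{0,\dots,m\}$ (**Option II**).
2. Set $\beta_0=\tilde\beta^{s-1}$ and $v_0=\nabla F(\beta_0)$.
3. For $t=0,\dots,J-1$, draw a batch $I_t$ of $B$ independent uniform indices, and update
$$\nabla\psi(\beta_{t+1})=\nabla\psi(\beta_t)-\eta v_t,\qquad v_{t+1}=v_t+\frac1B\sum_{i\in I_t}\big(\nabla f_i(\beta_{t+1})-\nabla f_i(\beta_t)\big).$$
4. Set $\tilde\beta^s=\beta_J$.

**Remark 1.** We call $S(n+mB)$ the *cost*. It is within a factor of two of the expected number of stochastic first-order (SFO) calls.

## 3 Limits of Implicit Regularization

We first define the problem class and the quantity that decides convergence.

**Definition 1 (Distortion).** A mirror map has distortion at most $\varepsilon$ if $\theta\mapsto\nabla\psi^*(\theta)-\theta$ is $\varepsilon$-Lipschitz.

By standard duality, this means that $\psi$ is $(1+\varepsilon)^{-1}$-strongly convex and $(1-\varepsilon)^{-1}$-smooth. Any $\alpha$-strongly convex, $\ell$-smooth map has distortion at most $(\ell-\alpha)/(\ell+\alpha)$ after multiplication by a constant, which only rescales $\eta$. Throughout, $0<\varepsilon\le1/4$.

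**Definition 2 (Problem class).** The class $\mathcal P=\mathcal P(n,L,\mu,\varepsilon)$ consists of the triples $(X,y,\psi)$, in any dimension, such that:

- $\|x_i\|^2\le L$ for all $i$;
- every nonzero eigenvalue of $H$ is at least $\mu$;
- $\psi$ has distortion at most $\varepsilon$, and $\tilde\beta^0\ne\beta^\psi$.

We write $\kappa=L/\mu$, $\gamma=\eta L$ and $E_s=\|\tilde\beta^s-\beta^\psi\|^2/\|\tilde\beta^0-\beta^\psi\|^2$.

**Definition 3 (Instability index).**
$$\mathcal I=\frac{\gamma\,\varepsilon^2\min\{\gamma m,\ n,\ \kappa\}}{B}.$$

When the index is small, RSMD has the implicit regularization property.

**Proposition 1.** *If $\gamma\le1/100$ and $\mathcal I\le1/100$, then for every instance in $\mathcal P$ and both options,*
$$\mathbb E\,E_S\le6\kappa^2\Big(1-\tfrac1{24}\min\{1,\eta\mu m\}\Big)^S .$$

Our main result shows that the condition on $\mathcal I$ is necessary up to a constant.

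**Theorem 1.** *Let $\gamma\le4$.*

**(a)** *There is an absolute constant $C$ such that, if $\mathcal I\ge C$, some instance in $\mathcal P$ satisfies*
$$\mathbb E\,E_s\ge16^s\qquad\text{for all }s$$
*under both options.*

**(b)** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $\mathcal I\ge C_\delta$, $B=1$ and $\gamma m\le\min\{n,\kappa\}$, then on some instance in $\mathcal P$, Option I satisfies*
$$\mathbb P\big(E_s\ge16^s\text{ for all }s\le S\big)\ge(1-\delta)^S\qquad\text{for all }S .$$

**Remark 2.** If $\gamma>4$, the scalar problem with $x_i=\sqrt L$ and $\psi(\beta)=\beta^2/2$ already has $E_s\ge1$ for all $s$. The largest step size that is safe on $\mathcal P$ is therefore
$$\eta^*=\Theta\left(\frac1L\min\left\{1,\ \frac1\varepsilon\sqrt{\frac Bm}+\frac{B}{\varepsilon^2\min\{n,\kappa\}}\right\}\right).$$

**Remark 3.** Part (b) shows that amplification is the typical outcome of an outer iteration in that regime. The constants $C$ and $C_\delta$ in our proof are very large, and we have not tried to optimize them.

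## 4 Further Understanding of the Threshold

We first compare the two estimators at identical parameters. With $\alpha=(1+\varepsilon)^{-1}$ and $\ell=(1-\varepsilon)^{-1}$, take
$$\eta=\frac{\alpha}{36L},\qquad m=\Big\lceil\frac{110\,\kappa\ell}{\alpha}\Big\rceil,\qquad B=1. \tag{1}$$
By Theorem 1(b) of [1], VRSMD with these parameters and a uniformly chosen snapshot satisfies
$$\mathbb E F(\tilde\beta^S)-\min F\le(109/110)^S\big(F(\tilde\beta^0)-\min F\big)$$
on all of $\mathcal P$. By Lemma 2 below, it reaches $\mathbb E E_S\le\xi$ at cost $O((n+\kappa)\log(\kappa/\xi))$.

**Corollary 1.** *If $\min\{n,\kappa\}\ge45C/\varepsilon^2$, there is an instance in $\mathcal P$ on which, with the parameters (1), VRSMD converges linearly and RSMD has $\mathbb E E_s\ge16^s$.*

A smaller step, a shorter inner loop or a larger batch restores convergence. The next theorem gives the price of the best such choice.

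**Theorem 2 (Complexity).** *Let $\kappa\ge8$, $0<\xi\le1/4$ and*
$$\mathcal K=\kappa+\min\{\varepsilon\sqrt n\,\kappa,\ \varepsilon^2\kappa^2\}.$$
*The following statements hold for both options.*

**(a)** *With $B=1$, $m=n$ and $\gamma=\kappa/(100\mathcal K)$, RSMD reaches $\mathbb E E_S\le\xi$ on all of $\mathcal P$ at cost $O((n+\mathcal K)\log(\kappa/\xi))$.*

**(b)** *There is a single instance in $\mathcal P$ on which every choice of $\eta\le4/L$, $m$, $B$ and $S$ with $\mathbb E E_S\le\xi$ has cost $\Omega(n+\mathcal K\log(1/\xi))$.*

Larger steps are excluded by Remark 2. Hence, for $\kappa\ge n$ and $\xi\le1/\kappa$, the optimal worst-case cost is $\Theta(\mathcal K\log(1/\xi))$. For example, fix $\varepsilon$ and let $\kappa=n$. Then RSMD needs order $n^{3/2}\log(1/\xi)$ gradients, while VRSMD needs $O(n\log(1/\xi))$.

## 5 The Example

**Data.** Let $d\ge2$, $\frac1{2(d+1)}\le h\le\frac1{d+1}$ and $\lambda=(1-h)^{-1/2}$. A sampled row $x\in\mathbb R\times\mathbb R^d$ equals

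- $(\lambda,w)$ with probability $h/2$, for each of the $2d$ signed standard basis vectors $w$;
- $(0,0)$ with probability $h$;
- $(\lambda,0)$ otherwise.

All responses are zero. Thus $\|x\|^2\le3$, $H=\operatorname{diag}(1,hI_d)$ and $\beta^\psi=0$. There is one stiff direction and there are $d$ flat ones.

**Mirror map.** For $\theta=(a,z)\in\mathbb R\times\mathbb R^d$, let $\rho(\theta)=\|\theta\|+a/2$. With $\omega=100/h$, define $\psi$ by
$$\psi^*(\theta)=\tfrac12\|\theta\|^2+\Phi(\theta),\qquad \Phi(\theta)=\frac{\varepsilon}{3\omega}\int_0^{\rho(\theta)}t\sin(\omega\log t)\,dt. \tag{2}$$
We call these data and this mirror map the *model*. Appendix D turns the model into a member of $\mathcal P$ with a prescribed starting point.

The following heuristic explains the construction. At distance $R$ from the solution, the iterate moves along the flat directions by about $\eta hR$ per step. It crosses the ripples of $\Phi$, which shake the stiff primal coordinate by about $\varepsilon\eta hR$ per step.

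The recursive estimator turns each such movement into an error in a random flat direction, and keeps that error until the next restart. After $1/(\eta h)$ steps, the squared error is about $\eta\varepsilon^2hR^2/B$. A gradient error $N$ in the flat directions shifts the point being approached by $-N/h$. This shift exceeds $R$ once $\eta\varepsilon^2\gg Bh$.

The ripples are periodic in $\log\rho$, so the same thing happens at every scale. The SVRG estimator is not affected in this way, because its error depends only on the current point and the snapshot.

## 6 Conclusions and Future Research

The implicit regularization result of [1] extends to recursive estimators, but only below the threshold of Remark 2 and at the cost given in Theorem 2.

Three questions remain. First, the map (2) is not separable, and our results do not decide the behavior of RSMD for the map $\|\beta\|_{1+\delta}^{1+\delta}$ used for sparse recovery in [1]. Second, we prove divergence in mean square and growth with high probability in each outer iteration, but not almost sure divergence. Third, Theorem 2 concerns constant parameters, and adaptive restarts may behave differently.

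## References

[1] Y. Luo, X. Huo, Y. Mei, "Implicit regularization properties of variance reduced stochastic mirror descent," arXiv:2205.00058, 2022.

[2] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[3] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," ICML, 2017.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[5] S. Gunasekar, J. Lee, D. Soudry, N. Srebro, "Characterizing implicit bias in terms of optimization geometry," ICML, 2018.

[6] N. Azizan, B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," ICLR, 2019.

[7] L. Condat, P. Richtárik, "Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization," arXiv:2509.00737.

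[8] D. Driggs, J. Liang, C.-B. Schönlieb, "On biased stochastic gradient estimation," arXiv:1906.01133.

[9] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh, "SpiderBoost and momentum: Faster variance reduction algorithms," NeurIPS, 2019.

[10] A. Sadiev, A. Beznosikov, A. J. Almansoori, D. Kamzolov, R. Tappenden, M. Takáč, "Stochastic gradient methods with preconditioned updates," arXiv:2206.00285.

[11] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren, "Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity," arXiv:2606.11431.

## Appendix A. Comparison with Earlier Work

**Assumptions.** The analyses that allow recursive estimators a step of order $1/L$ with unit batches [3, 7] use convexity together with the Euclidean update. Analyses designed for nonconvex losses extend to Bregman steps and preconditioners [9, 10], but they work with $\gamma^2m/B=O(1)$. Theorem 1 shows that a restriction of this order is needed for least squares with one fixed mirror map, when $\varepsilon$ is constant and $n,\kappa$ are large.

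**SFO complexity.** The closest upper bounds we know are the following, with logarithms omitted.

- Driggs, Liang and Schönlieb [8] obtain $n+\sqrt n\,\kappa$ for proximal SARAH on strongly convex problems.
- Condat and Richtárik [7] obtain $n+\kappa+\kappa\sqrt{\tau n/L}$ for Euclidean loopless SARAH with $\tau$-weakly convex components, under the Polyak–Łojasiewicz condition.

In [7] the factor $\sqrt n$ disappears for convex losses. Theorem 2 shows that a mirror map brings it back. We know of no earlier lower bound of this kind. Our bound is specific to the algorithm, as it must be, since VRSMD is faster on the same class.

**Type of instability.** The paper [11] shows that a well-conditioned non-quadratic mirror map can exponentially amplify a perturbation of the initial point. That result concerns the distance between two trajectories. Here the distance to the solution grows without bound.

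**Techniques.** Lemma 1 adapts the estimator inequality of [3] to mirror steps. A Lyapunov function containing squared gradient norms is also used in [7]. Lemma 2 uses the row space argument of [1, 5, 6].

## Appendix B. Lemmas

Fix one outer iteration and condition on $\beta_0$. Since $J$ is independent of the batches, we may continue the inner recursion for all $t$. Let $\mathbb E_t$ condition on $I_0,\dots,I_{t-1}$, which determine $v_t$, $\beta_t$ and $\beta_{t+1}$.

Put $\theta_t=\nabla\psi(\beta_t)$, $e_t=v_t-\nabla F(\beta_t)$ and $\hat H_t=B^{-1}\sum_{i\in I_t}x_ix_i^T$. By Definition 1,
$$\Delta\beta_t=-\eta(v_t+q_t)\quad\text{with }\|q_t\|\le\varepsilon\|v_t\|. \tag{3}$$
Also $\Delta v_t=\hat H_t\Delta\beta_t$ and $\Delta e_t=(\hat H_t-H)\Delta\beta_t$, so $e_t$ is a martingale with $e_0=0$. Write
$$G_t=\mathbb E\|v_t\|^2,\qquad \underline G_j=\min_{k\le j}G_k,\qquad \Gamma_j=\sum_{t<j}G_t,\qquad \bar F=F-\min F .$$

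**Lemma 1.** *Let $\gamma\le1/2$ and $M\succeq0$. Then*
$$G_j\le\underline G_j+\gamma\varepsilon^2\Gamma_j, \tag{4}$$
$$\mathbb E\,e_j^TMe_j\le\frac{2\eta}{B}\max_i(x_i^TMx_i)\,\big(G_0+\gamma\varepsilon^2\Gamma_j\big), \tag{5}$$
$$F(\beta_{t+1})\le F(\beta_t)-\big(\tfrac34-\gamma\big)\eta\|v_t\|^2-\langle e_t,\Delta\beta_t\rangle. \tag{6}$$

*Proof.* Let $Q_t=\Delta\beta_t^T\hat H_t\Delta\beta_t$, so that $\|\Delta v_t\|^2\le LQ_t$. Substituting $v_t=-\Delta\beta_t/\eta-q_t$ gives
$$\|v_{t+1}\|^2=\|v_t\|^2-\frac{2Q_t}\eta-2\langle q_t,\Delta v_t\rangle+\|\Delta v_t\|^2\le(1+\gamma\varepsilon^2)\|v_t\|^2-\frac{Q_t}{2\eta}.$$
Here we used $2|\langle q_t,\Delta v_t\rangle|\le\gamma\|q_t\|^2+\|\Delta v_t\|^2/\gamma$. Summing proves (4) and
$$\sum_{t<j}\mathbb EQ_t\le2\eta(G_0+\gamma\varepsilon^2\Gamma_j).$$
Bounding a variance by a second moment,
$$\mathbb E_t\,\Delta e_t^TM\Delta e_t\le B^{-1}\max_i(x_i^TMx_i)\,\mathbb E_tQ_t .$$
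Orthogonality of martingale increments now gives (5). Finally, (6) follows from (3) and
$$F(\beta_{t+1})-F(\beta_t)=\langle v_t-e_t,\Delta\beta_t\rangle+\tfrac12\Delta\beta_t^TH\Delta\beta_t .\qquad\square$$

**Lemma 2.** *If $\nabla\psi(\beta)\in\operatorname{col}(X^T)$, then $\|\beta-\beta^\psi\|^2\le6\bar F(\beta)/\mu$.*

*Proof.* Optimality gives $\nabla\psi(\beta^\psi)\in\operatorname{col}(X^T)$. Let $\Pi$ be the projection onto this space and let $u=\beta-\beta^\psi$. Then
$$\frac{\|u\|^2}{1+\varepsilon}\le\langle\nabla\psi(\beta)-\nabla\psi(\beta^\psi),\Pi u\rangle\le\frac{\|u\|\,\|\Pi u\|}{1-\varepsilon}.$$
Hence $\|u\|\le\frac53\|\Pi u\|$, and $\mu\|\Pi u\|^2\le2\bar F(\beta)$. $\square$

The remaining lemmas concern the model. Split vectors into stiff and flat parts:
$$\theta_t=(a_t,z_t),\quad \nabla\Phi(\theta_t)=(g_t,\chi_t),\quad \beta_t=(b_t,c_t)=(a_t+g_t,\ z_t+\chi_t),\quad e_t=(r_t,N_t).$$
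Then $v_t=(u_t,\ hc_t+N_t)$, where $u_t=b_t+r_t$. Solving $\Delta\theta_t=-\eta v_t$ gives
$$\begin{aligned}
a_j&=(1-\eta)^ja_0-\eta\sum_{k<j}(1-\eta)^{j-1-k}(g_k+r_k),\\
z_j&=(1-\eta h)^jz_0-\eta h\sum_{k<j}(1-\eta h)^{j-1-k}\chi_k-Y_j,
\end{aligned}\tag{7}$$
where
$$Y_j=\eta\sum_{k<j}(1-\eta h)^{j-1-k}N_k=\frac1h\sum_{k<j}\big(1-(1-\eta h)^{j-1-k}\big)\Delta N_k. \tag{8}$$

**Lemma 3.** *The map (2) has distortion at most $\varepsilon$, and $\|\nabla\Phi(\theta)\|\le h\|\theta\|/400$. Moreover, $\|\Delta N_t\|\le2\|\Delta\beta_t\|$, and for $\|f\|\le1$,*
$$\max\big\{\mathbb E_t(\Delta r_t)^2,\ \mathbb E_t\langle f,\Delta N_t\rangle^2\big\}\le\frac{2h}B\|\Delta\beta_t\|^2, \tag{9}$$
$$\mathbb E_t\|\Delta N_t\|^2\ge\frac1B\Big(\frac13(\Delta b_t)^2+\frac h2\|\Delta c_t\|^2\Big). \tag{10}$$
*In particular, $[r_j]\le2[N_j]$.*

*Proof.* Away from zero we have $\rho\le\frac32\|\theta\|$, $\|\nabla\rho\|\le\frac32$ and $\|\nabla^2\rho\|\le1/\|\theta\|$. The formula
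$$\nabla\Phi=\frac\varepsilon{3\omega}\rho\sin(\omega\log\rho)\nabla\rho$$
gives the gradient bound, and also
$$\|\nabla^2\Phi\|\le\frac\varepsilon3\Big(\frac94\Big(1+\frac1\omega\Big)+\frac3{2\omega}\Big)\le\varepsilon .$$
The gradient extends continuously to zero, so it is globally $\varepsilon$-Lipschitz.

Let $B=1$ and write the sampled row as $(\lambda\iota,w)$ with $\iota\in\{0,1\}$. Then
$$\Delta r=(\lambda^2\iota-1)\Delta b+\lambda w^T\Delta c,\qquad \Delta N=\lambda w\,\Delta b+(ww^T-hI)\Delta c .$$
Cross terms in the second moments vanish by the symmetry $w\mapsto-w$. Therefore
$$\mathbb E_t(\Delta r)^2=\lambda^2h\|\Delta\beta\|^2,\qquad \mathbb E_t\langle f,\Delta N\rangle^2\le\lambda^2h\|\Delta\beta\|^2,$$
$$\mathbb E_t\|\Delta N\|^2=\lambda^2hd\,(\Delta b)^2+h(1-h)\|\Delta c\|^2 .$$
The claims follow from $h\le1/3$, $1\le\lambda^2\le3/2$ and $hd\ge1/3$. Averaging $B$ independent centered copies divides second moments by $B$ and preserves the pathwise bound. $\square$

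The next lemma is the main step. It says that either the estimator error becomes large, or the stiff coordinate oscillates strongly. Fix
$$A=100,\qquad s_0=\frac1{300A^2},\qquad T=2\Big\lceil\frac{s_0}{2\eta h}\Big\rceil .$$

**Lemma 4.** *For every $\delta>0$, the following holds for all sufficiently large $K$. Suppose that*
$$\eta\le1/K,\qquad \eta\varepsilon^2\ge KBh, \tag{11}$$
*and that $R=\|\theta_0\|>0$ and $\eta|b_0|\le A\sqrt B\,hR$. Then, with probability at least $1-\delta$,*
$$\text{(i)}\ \ \max_{t\le T}\|N_t\|>AhR\qquad\text{or}\qquad\text{(ii)}\ \ \sum_{t<T}(\Delta b_t)^2\ge\sqrt K\,Bh^2R^2 .$$
*If $B=1$, then (i) alone has probability at least $1-\delta$.*

*Proof.* Dividing all vectors by $R$ only adds a constant phase to the sine, so we take $R=1$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly in all other parameters and in that phase.

By (11), $\eta$ and $Bh/\eta$ are $o(1)$, and $\varepsilon\ge\varepsilon^2\ge Kh$. Also,
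$$s_0\le\eta hT\le\tfrac32s_0,\qquad |a_0|\le|b_0|+h\le2A\sqrt B\,h/\eta=o(1).$$
Let $\sigma$ be the first time at which one of the following inequalities fails:
$$\|N_t\|\le Ah,\qquad |r_t|\le h/100,\qquad |\langle z_0,N_t\rangle|\le h/100. \tag{12}$$

*Step 1: the iterate stays near its starting point.* If (12) holds at time $k$ and $\|\theta_k\|\le2$, then $|g_k+r_k|\le h/50$ and $\|hc_k+N_k\|\le2Ah$. Induction with (7) gives, for $t\le\sigma\wedge T$,
$$|a_t|\le(1-\eta)^t|a_0|+\frac h{50},\qquad \|z_t-z_0\|\le2Ah\eta T\le\frac1{100A}. \tag{13}$$
Thus $\|z_t\|$, $\|\theta_t\|$ and $\rho_t=\rho(\theta_t)$ lie in $[0.999,1.001]$, which closes the induction. For $t<\sigma\wedge T$ we also get
$$|u_t|\le(1-\eta)^t|a_0|+h/25. \tag{14}$$

*Step 2: the last two inequalities in (12) are unlikely to fail.* By (3) and Step 1,
$$\frac{2h}B\sum_{t<\sigma\wedge T}\|\Delta\beta_t\|^2\le\frac{4h\eta^2}B\Big(\frac{2a_0^2}\eta+5A^2h^2T\Big)\le h^2\Big(\frac{32A^2h}\eta+\eta\Big)=o(h^2).$$
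By (9), both $\mathbb E\,r_{\sigma\wedge T}^2$ and $\mathbb E\langle z_0,N_{\sigma\wedge T}\rangle^2$ are $o(h^2)$. By Chebyshev's inequality, $\sigma\le T$ therefore implies (i), except on an event of probability $o(1)$.

Let $\vartheta=\varepsilon h/600$ and $U_t=\sum_{k<t\wedge\sigma}(1-\eta)^{t-1-k}\Delta r_k$. Orthogonality gives
$$\mathbb E\sum_{t\le T}U_t^2\le\eta^{-1}\,\mathbb E\,r_{\sigma\wedge T}^2=o(h^2/\eta)=o(T\vartheta^2),$$
where the last step uses $\varepsilon^2\ge Kh$. Hence, with probability $1-o(1)$,
$$\sum_{t\le T}|U_t|\le T\vartheta/2. \tag{15}$$
In Steps 3 and 4 we assume $\sigma>T$ and (15), and deduce (ii).

*Step 3: the iterate crosses many ripples.* Let $T/2\le t<T$. Then
$$(1-\eta)^t|a_0|\le e^{-s_0/(2h)}\le\vartheta/2,$$
so $|a_t|\le h$, $|u_t|\le h/20$ and $\|v_t\|\le3Ah$. Now
$$\langle\nabla\rho(\theta_t),v_t\rangle=\frac{a_tu_t+h\langle z_t,c_t\rangle+\langle z_0,N_t\rangle+\langle z_t-z_0,N_t\rangle}{\|\theta_t\|}+\frac{u_t}2 .$$
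By (12) and (13), each term containing $N_t$ is at most $h/100$ in absolute value. Also $\langle z_t,c_t\rangle\in[0.997,1.003]$. So the expression lies in $[0.94h,1.06h]$.

Let $\varphi_t$ be the argument of the sine at $\theta_t$. It equals $\omega\log\rho_t$ plus a constant. Apply Taylor's formula to $\log\rho$, whose Hessian is bounded near the unit sphere. The remainder is $O(\omega\eta^2A^2h^2)=o(\eta)$, so
$$90\eta\le\varphi_t-\varphi_{t+1}\le110\eta .$$
For every $t\le T$ we have
$$g_t=\vartheta\,\rho_t\Big(1+\frac{2a_t}{\|\theta_t\|}\Big)\sin\varphi_t,$$
and the coefficient of the sine lies in $[0.99\vartheta,1.01\vartheta]$.

Between times $T/2$ and $T$, the phase decreases by at least $45\eta T$, in steps of size $o(1)$. It thus passes at least $45\eta T/\pi-1$ consecutive odd multiples of $\pi/2$. Between two consecutive passages, $g_t$ changes by at least $1.9\vartheta$. Since $\eta T\ge s_0/h\to\infty$,
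$$\sum_{T/2\le t<T}|\Delta g_t|\ge25\,\eta T\vartheta. \tag{16}$$

*Step 4: the gradient steps do not cancel the oscillation.* We have
$$a_{t+1}+r_{t+1}=(1-\eta)(a_t+r_t)-\eta g_t+\Delta r_t .$$
Hence
$$u_t=g_t+(1-\eta)^ta_0-\eta\sum_{k<t}(1-\eta)^{t-1-k}g_k+U_t,$$
and $|u_t|\le3\vartheta+|U_t|$ for $T/2\le t<T$. Since $\Delta b_t=\Delta g_t-\eta u_t$, (15) and (16) give $\sum_{t<T}|\Delta b_t|\ge23\eta T\vartheta$. By Cauchy–Schwarz and (11),
$$\sum_{t<T}(\Delta b_t)^2\ge(23\eta\vartheta)^2T\ge10^{-3}s_0\,\eta\varepsilon^2h\ge10^{-3}s_0KBh^2 .$$
For large $K$, this implies (ii).

*Step 5: the case $B=1$.* For $t<\sigma\wedge T$, Step 1 gives $\eta\|v_t\|\le3Ah$. Lemma 3 and (3) then give $\|N_{\sigma\wedge T}\|\le9Ah$. By (10),
$$\mathbb E\sum_{t<\sigma\wedge T}(\Delta b_t)^2\le243A^2h^2 .$$
By Markov's inequality, $\sigma>T$ and (ii) hold together with probability $o(1)$. Steps 2–4 then show that $\mathbb P(\sigma>T)=o(1)$, so (i) has probability $1-o(1)$. $\square$

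## Appendix C. Proof for Proposition 1

Let $D=\min\{\gamma m,n,\kappa\}/B$, so that $\mathcal I=\gamma\varepsilon^2D$. We show that each outer iteration contracts
$$V(\beta)=\bar F(\beta)+6\eta D\|\nabla F(\beta)\|^2 .$$

*The loss.* Put $P=I-\eta H$ and $M=\eta\sum_{l<m}P^l$, and note that $0\preceq P\preceq I$. Since $x_i\in\operatorname{col}(H)$ and $x_ix_i^T\preceq nH$,
$$x_i^TMx_i\le\min\{\gamma m,\ x_i^TH^+x_i\}\le BD .$$
By (3),
$$\beta_j-\beta^\psi=P^j(\beta_0-\beta^\psi)-\eta\sum_{k<j}P^{j-1-k}(e_k+q_k).$$
For $j\le m$, the martingale property of $e_t$ yields
$$\begin{aligned}
-\sum_{t<j}\mathbb E\langle e_t,\Delta\beta_t\rangle&=-\mathbb E\langle e_j,\beta_j-\beta_0\rangle=\eta\sum_{k<j}\mathbb E\langle P^{j-1-k}e_k,\ e_k+q_k\rangle\\
&\le\eta\sum_{k<j}\mathbb E\Big(\tfrac32e_k^TP^{j-1-k}e_k+\tfrac12\|q_k\|^2\Big)\le\tfrac32\,\mathbb E\,e_j^TMe_j+\tfrac\eta{32}\Gamma_j .
\end{aligned}$$
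The last step uses that $\mathbb E\,e_k^TP^le_k$ is nondecreasing in $k$. With (5) and (6), we obtain
$$\mathbb E\bar F(\beta_j)\le\bar F(\beta_0)+3\eta DG_0-\big(\tfrac{23}{32}-\gamma-3\mathcal I\big)\eta\Gamma_j. \tag{17}$$

*The gradient.* By (4), and by (5) with $M=I$,
$$\mathbb E\|\nabla F(\beta_j)\|^2\le2G_j+2\,\mathbb E\|e_j\|^2\le2\underline G_j+4\gamma G_0+4\gamma\varepsilon^2\Gamma_j. \tag{18}$$
Both options satisfy $\mathbb E\,\underline G_J\le2\,\mathbb E\Gamma_J/m$. This is immediate for Option I. For Option II, Chebyshev's sum inequality for two nonincreasing sequences gives
$$\mathbb E\Gamma_J\ge\frac1{m+1}\sum_{t=0}^m(m-t)\underline G_t\ge\frac m2\,\mathbb E\,\underline G_J .$$
Combining (17) and (18), and using $D/m\le\gamma$,
$$\mathbb EV(\beta_J)\le\bar F(\beta_0)+(3+24\gamma)\eta DG_0-\big(\tfrac{23}{32}-25\gamma-27\mathcal I\big)\eta\,\mathbb E\Gamma_J .$$
Under the assumptions, this gives
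$$\mathbb EV(\beta_J)\le\bar F(\beta_0)+4\eta DG_0-\tfrac16\eta\,\mathbb E\Gamma_J. \tag{19}$$

*The progress.* Let $W_t=\mathbb E\,v_t^TH^+v_t$, so that $W_0=2\bar F(\beta_0)$. Since $v_t\in\operatorname{col}(H)$,
$$W_{t+1}\ge W_t+2\,\mathbb E\langle v_t,\Delta\beta_t\rangle\ge W_t-\tfrac52\eta G_t .$$
Thus $G_t\ge\mu W_t\ge\mu\big(2\bar F(\beta_0)-\frac52\eta\Gamma_j\big)$ for $t<j$. Summing over $t$ and solving for $\Gamma_j$ gives
$$\eta\Gamma_j\ge\tfrac12\min\{1,\eta\mu j\}\bar F(\beta_0).$$
Since $J\le m$ and $\mathbb EJ\ge m/2$, it follows that $\eta\,\mathbb E\Gamma_J\ge\frac14\min\{1,\eta\mu m\}\bar F(\beta_0)$. Then (19) gives
$$\mathbb EV(\beta_J)\le\big(1-\tfrac1{24}\min\{1,\eta\mu m\}\big)V(\beta_0).$$

Finally,
$$V(\tilde\beta^0)\le(1+12\gamma D)\bar F(\tilde\beta^0)\le\kappa L\|\tilde\beta^0-\beta^\psi\|^2 .$$
All dual iterates lie in $\operatorname{col}(X^T)$, so Lemma 2 completes the proof. $\square$

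## Appendix D. Proof for Theorem 1

We prove two growth statements for the model, and then embed it in $\mathcal P$.

**Step 1: growth in mean square.** Take $K$ from Lemma 4 with $\delta=1/2$, and large enough that $\sqrt K\ge3A^2$. We claim that under (11), from every starting point,
$$[\theta_j]\ge8\|\theta_0\|\qquad\text{whenever }\eta hj\ge3. \tag{20}$$

Let $R=\|\theta_0\|>0$. We first show that $[N_T]\ge AhR/4$.

- Suppose $\eta|b_0|\le A\sqrt B\,hR$. Then (i) or (ii) has probability at least $1/4$. Doob's maximal inequality in the first case, and (10) in the second, give $[N_T]\ge AhR/2$.
- Otherwise, (3) and $v_0=(b_0,hc_0)$ give $|\Delta b_0|\ge\frac34\eta|b_0|-hR\ge\frac12A\sqrt B\,hR$. Then (10) gives $[N_T]\ge[N_1]\ge AhR/4$.

The increments in (8) are orthogonal and their coefficients increase with $j$. So $[Y_j]$ is nondecreasing in $j$, and $[Y_j]\ge\eta[N_{j-1}]$. If $\eta hj\ge3$, the coefficients with $k<T$ are at least $(1-e^{-2})/h$. Hence
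$$[Y_j]\ge0.8\,[N_T]/h\ge20R .$$

Let $Z=\max_{k\le j}[\theta_k]$. By (7) and Lemma 3, for $k\le j$,
$$[a_k]\le R+hZ+2[Y_j]/\eta,\qquad [z_k]\le R+hZ+[Y_j].$$
Therefore $Z\le4R+6[Y_j]/\eta$. Since $h\le h/\eta\le1/K$, we get $hZ\le R+[Y_j]/2$. Using (7) again,
$$[z_j]\ge[Y_j]-R-hZ\ge\tfrac12[Y_j]-2R\ge8R .$$
This proves (20).

**Step 2: growth with high probability.** Take $K$ from Lemma 4 with $\delta/2$ in place of $\delta$. Suppose that
$$B=1,\qquad \eta\varepsilon^2=Kh,\qquad 6\le\eta hm\le24,\qquad \eta\le1/K_1, \tag{21}$$
where $K_1\ge K$ is sufficiently large in terms of $\delta$. We claim that if $\eta b_0^2\le h^2\|\theta_0\|^2$, then with probability at least $1-\delta$,
$$\|\theta_m\|\ge8\|\theta_0\|\qquad\text{and}\qquad\eta b_m^2\le h^2\|\theta_m\|^2. \tag{22}$$

Normalize $\|\theta_0\|=1$. In this step, constants in $O(\cdot)$ may depend on $K$. We have $F(\beta_0)=O(h)$ and $G_0=O(h^2/\eta)$.

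Apply Lemma 1 with $L=3$ and $\gamma=3\eta$. By (6), (3) and Young's inequality,
$$\mathbb EF(\beta_{t+1})\le\mathbb EF(\beta_t)-\tfrac\eta4G_t+2\eta[e_t]^2 .$$
Summing and using (5), for $j\le m$,
$$\Gamma_j\le\frac{4F(\beta_0)}\eta+16\gamma mG_0+16\gamma^2\varepsilon^2\sum_{t<j}\Gamma_t .$$
Since $\gamma^2\varepsilon^2m=O(1)$, Gronwall's inequality gives $\Gamma_m=O(h/\eta)$. Then (5) gives $[e_m]=O(h)$.

By (7) and (8), $Z=\max_{k\le m}[\theta_k]$ satisfies $Z\le2+2hZ+[r_m]+[N_m]/h$, so $Z=O(1)$. Also $(1-\eta)^m\le e^{-6/h}\le h$. Thus (7) yields
$$[b_m]=O(h),\qquad \big[z_m+Y_m-(1-\eta h)^mz_0\big]=O(h).$$
By Markov's inequality, except with probability $O(\eta)$,
$$\eta b_m^2\le h^2\qquad\text{and}\qquad\|z_m\|\ge\|Y_m\|-2. \tag{23}$$

Let $\tau$ be the first time that $\|N_\tau\|>Ah$. By Lemma 4, $\tau\le T$ with probability at least $1-\delta/2$. On that event put $f=N_\tau/\|N_\tau\|$, and otherwise put $f=0$.

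By (9), the martingale $\langle f,N_k-N_{k\wedge\tau}\rangle$ has second moment at most $4h\eta^2\Gamma_m=O(\eta h^2)$ at time $m$. By Doob's inequality it stays within $h$ of zero, except with probability $O(\eta)$.

On the resulting event, $\langle f,N_k\rangle\ge(A-1)h$ for $\tau\le k\le m$, and $\langle f,N_k\rangle\ge-Ah$ for $k<\tau$. Since $(1-\eta h)^{m-\tau}\le e^{-5}$, (8) gives
$$\langle f,Y_m\rangle\ge(A-1)(1-e^{-5})-Ae^{-5}\ge50 .$$
Together with (23), this proves (22) once $K_1$ is large.

**Step 3: embedding the model.** Given $\Lambda\in[144K,\ \min\{n,\kappa\}]$, set
$$d+1=\Big\lfloor\frac\Lambda{48K}\Big\rfloor,\qquad k=\Big\lfloor\frac n{2d+2}\Big\rfloor,\qquad h=\frac{2k}n,\qquad \nu^2=\frac L{4K}.$$
Then $h$ is admissible for the model, $24K/\Lambda\le h\le96K/\Lambda$, and $\nu^2h\ge\mu$. Take the following $n$ rows in $\mathbb R\times\mathbb R^d\times\mathbb R$:

- $k$ copies of $(\nu\lambda,\nu w,0)$ for each signed basis vector $w$;
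- $2k$ copies of $(0,0,\sqrt{\mu/h})$;
- $(\nu\lambda,0,0)$ for all remaining rows.

Their squared norms are at most $L$, and $H=\operatorname{diag}(\nu^2,\nu^2hI_d,\mu)$. Use the mirror map (2) on the first $d+1$ coordinates and the Euclidean one on the last.

The two blocks evolve separately. The first is the model with step size $\eta'=\nu^2\eta=\gamma/(4K)\le1/K$.

Any nonzero starting point $\beta^\circ$ can be realized within $\mathcal P$. Replace $\psi(\beta)$ by $\psi(\beta+\beta^\circ)-\langle\nabla\psi(\beta^\circ),\beta\rangle$ and set $y=-X\beta^\circ$. This translates the iterates and the solution, and the new mirror map is minimized at zero. Zero columns may be appended to make $p>n$.

Now suppose that
$$\gamma m\ge\Lambda\qquad\text{and}\qquad\gamma\varepsilon^2\Lambda\ge384K^3B. \tag{24}$$
Then $\eta'$ satisfies (11), and $\eta'hm\ge6$. Under either option, $J\ge m/2$ with probability at least $1/2$.

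By (20), each outer iteration therefore multiplies the expected squared norm of the first dual block by at least $32$. By Lemma 3, the primal and dual norms differ by a factor in $[0.999,1.001]$. So after $s$ outer iterations, the expected squared error of the first block is at least $16^s$ times its initial value.

**Step 4: conclusion.** Take $\beta^\circ=(0,c^\circ,0)$ with $\|c^\circ\|=1$.

For (a), let $C=384K^3$ and $\Lambda=\min\{\gamma m,n,\kappa\}$. Then $\Lambda\ge4\mathcal I\ge144K$ and (24) holds, so Step 3 proves the claim.

For (b), let $C_\delta=384K_1^3$ and $\Lambda=\gamma m$, and carry out the embedding with $K_1$ in place of $K$. Then
$$6\le\eta'hm\le24,\qquad \eta'\le1/K_1,\qquad \eta'\varepsilon^2\ge Kh .$$
Decrease $\varepsilon$ in (2) until the last inequality is an equality. The instance stays in $\mathcal P$, and (21) holds. The starting point has $b_0=0$, and (22) restores its own hypothesis for the next outer iteration. Applying (22) $S$ times proves (b). $\square$

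## Appendix E. Proof of Corollary 1

The parameters (1) satisfy $1/45\le\gamma\le4$ and $\gamma m\ge\kappa$. Hence $\mathcal I\ge\varepsilon^2\min\{n,\kappa\}/45\ge C$, and Theorem 1(a) applies. The statement about VRSMD is the result of [1] quoted after (1). $\square$

## Appendix F. Proof of Theorem 2

Put $\Lambda=\min\{\sqrt n/\varepsilon,\ \kappa\}$, so that $\mathcal K=\kappa(1+\varepsilon^2\Lambda)$.

**(a)** We have $\gamma=1/(100(1+\varepsilon^2\Lambda))$. If $\Lambda=\kappa$, then $\mathcal I\le\gamma\varepsilon^2\kappa\le1/100$. Otherwise, $\mathcal I\le(\gamma\varepsilon\sqrt n)^2\le1/100$.

Since $\eta\mu m=n/(100\mathcal K)$, Proposition 1 shows that $O((1+\mathcal K/n)\log(\kappa/\xi))$ outer iterations suffice. Each costs $2n$.

**(b)** Let $K$ be the absolute constant from Step 1 of Appendix D. We choose the instance as follows.

- If $\varepsilon^2\Lambda\le144K$, take the scalar problem with $x_i=\sqrt\mu$ and a Euclidean mirror map.
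- Otherwise $\varepsilon\sqrt n\ge1$, so $144K\le\Lambda\le\min\{n,\kappa\}$. Take the instance from Step 3 of Appendix D, with $\beta^\circ=(0,c^\circ,1)$ and $\|c^\circ\|=1$.

Neither choice depends on $\eta$, $m$, $B$ or $S$.

In both cases, at least half of the initial squared error lies in a separate Euclidean coordinate of curvature $\mu$. Since $\mathbb Ee_t=0$, each inner step multiplies the mean error of this coordinate by $1-\gamma/\kappa\ge1/2$. There are at most $mS$ steps. Conditioning on the loop lengths and applying Jensen's inequality,
$$\xi\ge\mathbb EE_S\ge\tfrac12(1-\gamma/\kappa)^{2mS}\ge\tfrac12e^{-4\gamma mS/\kappa}.$$
As $\xi\le1/4$, this gives
$$\gamma mS\ge\frac\kappa8\log\frac1\xi. \tag{25}$$
Since $\gamma\le4$ and $S\ge1$, the cost is $\Omega(n+\kappa\log(1/\xi))$. This settles the first case.

In the second case, (24) would give $\mathbb EE_S\ge16^S/2>\xi$. So one of its two inequalities fails.

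- If $\gamma m<\Lambda$, then (25) and $n\ge\varepsilon^2\Lambda^2$ give
$$nS\ge\frac{n\kappa}{8\Lambda}\log\frac1\xi\ge\frac{\varepsilon^2\Lambda\kappa}8\log\frac1\xi .$$
- If $\gamma\varepsilon^2\Lambda<384K^3B$, then (25) gives
$$mBS\ge\frac{\varepsilon^2\Lambda\kappa}{3072K^3}\log\frac1\xi .$$

Either way, the cost is $\Omega(n+\mathcal K\log(1/\xi))$. $\square$
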